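# THE COST OF A NEARLY MINIMAX FINAL CHOICE BETWEEN TWO TREATMENTS

Claude

*Autonomous unpublished manuscript*

In the last section of his Banach Center lectures, Bather (1985) found that his randomised allocation rule saves many successes, but needs about half as many patients again as a balanced experiment to choose between two treatments equally well. This paper determines how far that exchange can be improved.

Take two Bernoulli treatments and an even number $T$ of patients. Require the worst-case risk of the final choice to be within a factor $1+\varepsilon$ of its minimax value, where $1/T\le\varepsilon\le1$. We show that the least possible worst-case expected number of successes lost is
$$\kappa\{T\log(1/\varepsilon)\}^{1/2}+O(T^{1/2}),$$
uniformly in $\varepsilon$. The coefficient $\kappa$ is $1/4$ if $T$ is known. It is $1-1/\sqrt2$ if one rule must serve a range of horizons whose ends are in ratio at least $\sqrt2$. It is $1/\sqrt8$ if $T$ is known but the treatments must be used in pairs until one is dropped. For Bather's asymptotically invariant randomised rules, meeting the requirement at all large horizons forces the coefficient of $T^{1/2}$ to grow at least as a power of $1/\varepsilon$.

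## 1. Introduction

**1.1. Two criteria.** Two treatments have unknown probabilities of success $p_1,p_2\in[0,1]$, and we write $\delta=|p_1-p_2|$. After $t$ trials, treatment $i$ has been used $n_i=n_i(t)$ times, with $r_i=r_i(t)$ successes. The letter $T$ will always denote a positive even integer.

A *procedure* $\Delta$ consists of a sequential allocation rule and, for each $T$, a choice $d_T\in\{1,2\}$ based on the first $T$ trials. Both may be randomised. The cost to patients inside the experiment is the *expected successes lost* (e.s.l.), whose maximum is
$$M_\Delta(t)=\sup_{p_1,p_2}\delta\,E\{\text{number of the first $t$ trials given to the inferior treatment}\}.$$
The risk to a later patient is measured by
$$A_\Delta(T)=\sup_{p_1,p_2}\delta\,P(d_T\text{ is the inferior treatment}),\qquad A(T)=\inf_\Delta A_\Delta(T).$$
These are now usually called the worst-case cumulative regret and simple regret.

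Equal allocation attains $A(T)\sim0.170\,T^{-1/2}$, but its maximum e.s.l. is $T/2$. For his empirical rule, Bather reported the approximate values $A_\Delta(T)=0.21\,T^{-1/2}$ and $M_\Delta(T)=0.36\,T^{1/2}$. We ask what it must cost to close the gap between $0.21$ and $0.170$.

The conflict between the two aims is familiar. Bubeck, Munos and Stoltz (2011) and Zhong, Cheung and Tan (2023) showed that a small e.s.l. limits the rate at which error probabilities can decay. Simchi-Levi and Wang (2023) and the preprint [20] found the orders of magnitude in the corresponding problems of estimation. These results do not answer our question. At the level of orders there is no conflict here: choosing the treatment used in a randomly selected trial gives $A_\Delta(T)\le M_\Delta(T)/T$. Nor does a bound on $A_\Delta(T)$ demand any very small error probability. The cost comes entirely from approaching the best *constant*, and we know of no earlier determination of it.

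**1.2. The price of precision.** A *schedule* is a non-empty set $\mathscr H$ of possible horizons, together with tolerances $\varepsilon_T\in(0,1]$. A procedure *meets* the schedule if
$$A_\Delta(T)\le(1+\varepsilon_T)A(T),\qquad T\in\mathscr H.\tag{1.1}$$
Write $\ell_T=\log(1/\varepsilon_T)$, and set $\varepsilon_T=1$, $\ell_T=0$ for $T\notin\mathscr H$. Define
$$g(x)=\begin{cases}0,&x\le\frac12,\\ \{(x-\frac12)(1-x)\}^{1/2},&\frac12\le x\le\frac34,\\ \frac14,&x\ge\frac34,\end{cases}\qquad\quad G(t)=\max_{T\in\mathscr H}\,(T\ell_T)^{1/2}g(t/T).$$
Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line. The constants implied by $O(\cdot)$ are also absolute.

THEOREM 1. (a) *For every schedule, policy* (S) *of Section 1.3 meets the schedule and satisfies*
$$M_\Delta(t)\le G(t)+Ct^{1/2}\qquad\text{for all }t\ge1.$$

(b) *If $\varepsilon_T\ge1/T$ for all $T\in\mathscr H$, then every procedure that meets the schedule satisfies*
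$$M_\Delta(t)\ge G(t)-Ct^{1/2}\qquad\text{for all }t\ge1.$$

Thus, under the condition in (b), a single policy is best at all times simultaneously, apart from a term of order $t^{1/2}$. In particular, we can measure the value of knowing the horizon.

COROLLARY. *Let $\mathscr H$ consist of the even integers from $T_0$ to $T_1$, where $T_1=\infty$ is allowed. Let every tolerance equal $\varepsilon\in[1/T_0,1]$, and write $\rho=T_1/T_0$, $\ell=\log(1/\varepsilon)$. Over procedures that meet this schedule,*
$$\inf_\Delta\ \sup_{T\in\mathscr H}M_\Delta(T)/T^{1/2}=\kappa(\rho)\,\ell^{1/2}+O(1),$$
*where*
$$\kappa(\rho)=\begin{cases}\frac14\rho^{1/2},&1\le\rho\le\frac43,\\ \{\frac12(3-\rho-2/\rho)\}^{1/2},&\frac43\le\rho\le\sqrt2,\\ 1-1/\sqrt2,&\rho\ge\sqrt2.\end{cases}$$

*Proof.* The ratio $G(t)/(t\ell)^{1/2}$ is the maximum of $r^{1/2}g(1/r)$ over $r=T/t$, $T\in\mathscr H$. This function of $r$ increases up to its maximum at $\sqrt2$, and it equals $\kappa(r)$ on $[1,\sqrt2]$. Theorem 1(a) therefore gives the upper bound. For the lower bound, take $t=T_0$ and let $T$ be the largest member of $\mathscr H$ below $\sqrt2\,T_0$. The rounding error is $O(\ell^{1/2}/T_0)=O(1)$. ∎

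Bather (1985, Section 4.1) asked for the effective cost of ignorance about the horizon. Under our precision requirement, the cost is a factor that tends to $4-2\sqrt2=1.171\ldots$ as $\varepsilon\to0$. Knowing the horizon only to within a factor $\sqrt2$ is of no help to first order. For prediction with two experts and full information, an exact cost of this kind was found by Harvey, Liaw, Perkins and Randhawa (2020).

Next, call a procedure for a known horizon $T$ *paired* if it uses the treatments in pairs, one trial on each, up to a stopping time $2N\le T$, and then gives all remaining trials to one treatment. Its final choice is unrestricted.

THEOREM 2. *Let $1/T\le\varepsilon\le1$ and $\ell=\log(1/\varepsilon)$. Over paired procedures with $A_\Delta(T)\le(1+\varepsilon)A(T)$,*
$$\inf_\Delta M_\Delta(T)=(T\ell/8)^{1/2}+O(T^{1/2}).$$

**Table 1.** Best coefficient of $(T\ell)^{1/2}$ in the maximum e.s.l.

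| Horizon | Allocation | Coefficient |
|---|---|---|
| known | unrestricted | $1/4=0.250$ |
| unknown | unrestricted | $1-1/\sqrt2\approx0.293$ |
| known | paired | $1/\sqrt8\approx0.354$ |

Bather (1985, Section 5.2) judged from simulations that pairing throws away the whole advantage of knowing $T$. Table 1 confirms this for small $\varepsilon$. Garivier, Kaufmann and Lattimore (2016) established the inefficiency of pairing in another setting, with normal responses and a fixed difference of means.

Finally, consider Bather's *asymptotically invariant randomised rules*. After one trial on each treatment, these use the treatment with the larger index
$$r_i/n_i+\lambda(n_i)X_i(t).\tag{1.2}$$
The $X_i(t)$ are positive i.i.d. random variables, $\lambda(n)>0$, and $n^{1/2}\lambda(n)$ has a finite positive limit. No tuning within this class achieves the logarithmic dependence on $\varepsilon$.

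THEOREM 3. *Let $K\ge1$ and $0<\varepsilon\le1$. Suppose that a rule of the form* (1.2), *with any final choices, has $M_\Delta(T)\le KT^{1/2}$ and $A_\Delta(T)\le(1+\varepsilon)A(T)$ for all large $T$. Then $K\ge c\,\varepsilon^{-1/22}$.*

**1.3. An allocation rule.** Think of the responses to each treatment as a sequence generated in advance, and let $\bar x_i(n)$ be the mean of the first $n$ responses to treatment $i$. For $1\le n\le m$, put
$$a=\ell_{2m}+\log16,\qquad b=\frac1{ma},\qquad v=v(n,m)=\sum_{k=n}^{m-1}k^{-2},$$
and define $D(n,m)>0$ by
$$D(n,m)^2=\tfrac12(v+b)\{a+\tfrac12\log(1+v/b)\}.\tag{1.3}$$

*Policy* (S). If $n_1=n_2$, use the treatment with more successes, taking treatment 1 in case of a tie. Otherwise, let $m>n$ be the two sample sizes. Use the treatment with the larger sample if $n\ge1$ and its observed mean exceeds the other by more than $D(n,m)$. In all other cases, use the treatment with the smaller sample.

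The choice $d_T$ is the treatment that has received more than $T/2$ of the first $T$ trials. If there is none, choose the one with more successes, tossing a fair coin in case of a tie.

Roughly, $D(n,m)^2=\frac12\ell_{2m}(1/n-1/m)$. A treatment is allowed its $(m+1)$th trial ahead of the other's $m$th only when it is almost certain to win a balanced experiment of size $2m$.

*Policy* (P). Given $T=2m$, sample in pairs. At the first $n<m$, if any, for which $|\bar x_1(n)-\bar x_2(n)|>\sqrt2\,D(n,m)$, give all remaining trials to the treatment with the larger mean. Define $d_T$ as in policy (S).

The idea of anticipating the verdict of a fixed sample is old. Exact curtailment was studied by Bechhofer and Kulkarni (1982) and Hardwick and Stout (1992), and stochastic curtailment by Lan, Simon and Halperin (1982). Policy (P) is a variant of the sequential conditional probability ratio test of Xiong (1995). Robbins and Siegmund (1974) showed how unequal sampling can reduce the use of the inferior treatment in a sequential test. What is added here is the use of curtailment at every horizon to define an allocation rule, and the matching lower bounds.

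Section 2 recalls the properties of equal allocation. Section 3 proves the upper bounds, Section 4 the lower bounds, and Section 5 proves Theorem 3.

## 2. Equal allocation

The *balanced procedure* for $T=2m$ takes $m$ observations on each treatment and chooses the larger mean, tossing a fair coin in case of a tie. Its minimax property is known: see Schlag (2006) and Stoye (2009), and Adusumilli (2022) and Kato (2024) for asymptotic versions. We include a short proof.

Write $Y_i=2r_i-n_i$ and $j=Y_1-Y_2$. Let $e(\delta)$ be the probability that a random walk with $T$ steps $\pm1$, each of mean $\delta$, ends below zero, plus half the probability that it ends at zero.

LEMMA 1. *The balanced procedure attains $A(T)=\max_\delta\delta e(\delta)$, and*
$$\tfrac18T^{-1/2}\le A(T)\le T^{-1/2}.\tag{2.1}$$
*Any maximiser $\delta^*$ satisfies $\frac14\le\delta^*T^{1/2}\le3$.*

*Proof.* If $p_1+p_2=1$, then $j$ is a random walk with mean step $p_1-p_2$, whatever the allocation rule. The likelihood ratio of $(p_1,p_2)$ to $(p_2,p_1)$ is $(p_1/p_2)^j$. Hence the two error probabilities add up to at least $2e(\delta)$, and $A(T)\ge\delta e(\delta)$. On this line, the balanced procedure has error probability exactly $e(\delta)$.

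Now fix $p_1-p_2=\delta>0$ and let $w=(p_1+p_2-1)^2$. The difference between the responses in a pair is $\pm1$ with probabilities $\frac14\{(1\pm\delta)^2-w\}$. If $\Sigma$ is the sum of $m-1$ such differences, the error probability of the balanced procedure has derivative
$$-\tfrac m8\{P(\Sigma=1)-P(\Sigma=-1)\}\le0$$
with respect to $w$. So it never exceeds $e(\delta)$, which proves the first assertion.

The Hellinger bound on total variation gives
$$1-2e(\delta)\le\{1-(1-\delta^2)^T\}^{1/2}\le\delta T^{1/2}.$$
Taking $\delta=\frac12T^{-1/2}$ proves the lower bound in (2.1). The other bounds now follow from $e(\delta)\le\min\{\frac12,\exp(-T\delta^2/2)\}$. ∎

## 3. Performance of the policies

In this section we suppose that $p_1>p_2$. The opposite case is treated in the same way.

**3.1. Error probabilities.** We combine the normal mixture of Robbins (1970) with the reversed martingale of sample means, as used in sampling without replacement by Serfling (1974) and Bardenet and Maillard (2015).

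LEMMA 2. *Policy* (S) *satisfies $A_\Delta(T)\le(1+\varepsilon_T)A(T)$ for every $T$. Policy* (P) *satisfies the same inequality at its given horizon.*

*Proof.* Let $T=2m$ and $y=\bar x_1(m)-\bar x_2(m)$. Run the balanced procedure on the same responses, with the same coin. Let $F$ be the event that the policy chooses treatment 2 while the balanced procedure chooses treatment 1. On $F$ we have $y\ge0$ and $n_2(T)>m$.

For policy (S), the $(m+1)$th trial on treatment 2 then occurs when $n_1=n$ for some $1\le n<m$. At that moment $\bar x_2(m)-\bar x_1(n)>D(n,m)$. Thus $F$ implies that
$$Z_n>y'+D(n,m)\quad\text{for some }n<m,\tag{3.1}$$
where $Z_n=\bar x_1(m)-\bar x_1(n)$ and $y'=y$. For policy (P), $F$ implies (3.1) with
$$Z_n=\{y-\bar x_1(n)+\bar x_2(n)\}/\sqrt2,\qquad y'=y/\sqrt2.$$

Let $\mathscr G_n$ be generated by the $\bar x_i(k)$ with $k\ge n$, $i=1,2$. Given $\mathscr G_{k+1}$, the two increments $\bar x_i(k)-\bar x_i(k+1)$ are independent. Each has mean zero and lies in an interval of length $1/k$. By Hoeffding's lemma, in either case,
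$$\exp\{\theta Z_n-\theta^2v(n,m)/8\}$$
is a supermartingale as $n$ decreases from $m$, with initial value 1.

Let $\Pi$ be the normal distribution with mean 0 and variance $4/b$. By (1.3),
$$\int e^{\theta D-\theta^2v/8}\,\Pi(d\theta)=\Big(\frac b{v+b}\Big)^{1/2}\exp\Big(\frac{2D^2}{v+b}\Big)=e^a,$$
and at least half of this integral comes from $\theta>0$. So (3.1) implies that the supermartingale
$$\int_0^\infty\exp\{\theta(Z_n-y')-\theta^2v(n,m)/8\}\,\Pi(d\theta)$$
reaches $\frac12e^a$. For $y'\ge0$, its initial value is at most $\min\{\frac12,(b/8\pi)^{1/2}/y'\}$. Since $b\le2/T$, the maximal inequality gives
$$P(F\mid\mathscr G_m)\le e^{-a}\min\{1,T^{-1/2}/y\}\qquad\text{on }\{y\ge0\}.$$

Now $\delta\le y+|y-\delta|$ and $E|y-\delta|\le T^{-1/2}$. Therefore
$$\delta P(F)\le2e^{-a}T^{-1/2}=\tfrac18\varepsilon_TT^{-1/2}\le\varepsilon_TA(T),$$
and Lemma 1 completes the proof. ∎

**3.2. Maximum losses.** We first show that, if $1\le n\le m$, $n+m\le t$ and $T=2m$, then
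$$\min\{n,\,nD(n,m)\}\le(T\ell_T)^{1/2}g(t/T)+Ct^{1/2}.\tag{3.2}$$

Put $\beta=T^{1/2}g(t/T)$. For $x\ge\frac12$, $g(x)^2$ is the maximum of $s(\frac12-s)$ over $0\le s\le x-\frac12$. Since $n/T\le\min(\frac12,\,t/T-\frac12)$, we have
$$\beta^2\ge\tfrac12n(1-n/m),\qquad\beta^2\ge n/8.$$
If $a\ge8m$, then $n\le\beta a^{1/2}$. Otherwise, we use $v\le1/n-1/m+1/n^2$ to obtain
$$n^2(v+b)\le n(1-n/m)+1+n/a\le3n,\qquad1+v/b\le3am/n.$$
It follows that
$$n^2D^2\le a\beta^2+\tfrac12(a+n)+\tfrac34n\log(3am/n)\le\beta^2(a+6\log3a)+Cm.$$
Since $(a+6\log3a)^{1/2}\le\ell_T^{1/2}+C$ and $\beta\le t^{1/2}$, inequality (3.2) holds in both cases.

*Proof of Theorem* 1(a). The schedule is met, by Lemma 2. Among the first $t$ trials, classify those on treatment 2 by the sample sizes $(n_1,n_2)=(m,n)$ just before them.

A trial with $n>m$ is the $(n+1)$th on treatment 2 and occurs by time $2n$. It therefore implies $d_{2n}=2$. By Lemma 2 and (2.1), all such trials together contribute at most
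$$\sum_{n=1}^tA_\Delta(2n)\le\sum_{n=1}^t2(2n)^{-1/2}\le Ct^{1/2}$$
to the e.s.l.

The number of the other trials on treatment 2 is at most $n+1$, where $(m,n)$ now refers to the last of them. Here $n\le m$ and $n+m\le t$. If $n\ge1$, the policy ensures that $\bar x_1(m)-\bar x_2(n)\le D(n,m)$. Hence
$$\delta n\le\min\{n,\,nD(n,m)\}+W_1+W_2,\qquad W_i=\max_{k\le t}k\,|\bar x_i(k)-p_i|.$$
Doob's inequality gives $EW_i\le t^{1/2}$, and (3.2) completes the proof. ∎

*Proof of the upper bound in Theorem* 2. Suppose that policy (P) takes $N$ pairs. It did not stop at $n=N-1$. So, if $n\ge1$,
$$\delta n\le\sqrt2\min\{n,\,nD(n,m)\}+W_1+W_2,$$
with $t=T$. By (3.2), $\delta EN\le(T\ell/8)^{1/2}+CT^{1/2}$. The trials after the pairs contribute at most $T\delta P(d_T=2)\le2T^{1/2}$. ∎

## 4. Lower bounds

Fix $T$ and $\varepsilon\ge1/T$, and a procedure with $A_\Delta(T)\le(1+\varepsilon)A(T)$. We may assume that $\ell=\log(1/\varepsilon)$ exceeds a large absolute constant, since otherwise the required bounds are trivial. Then $T\ge e^\ell$ is also large.

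Let $\mathscr F_t$ be generated by the first $t$ trials and all auxiliary randomisation. Write $P_0$ for probability when $p_1=p_2=\frac12$. Under $P_0$, both $j=Y_1-Y_2$ and $Y_1+Y_2$ are simple symmetric random walks. Put $J=T^{-1/2}j(T)$.

The argument has two parts. A nearly minimax choice must be nearly Bayes for several prior distributions, centred at different common levels of $p_1$ and $p_2$. Their Bayes decisions conflict when the samples are unequal and $J$ is small, so this event must be rare. We then show that it is not rare enough if the rule passes the halfway mark on one treatment with too little evidence.

**4.1. Unequal samples near a tie.** To reach $\varepsilon=1/T$, we need a normal approximation more accurate than the usual one.

LEMMA 3. *Let $z_1,\dots,z_T$ be martingale differences with $|z_t|\le3$, conditional variances 1, and conditional third moments at most $3T^{-1/2}$ in modulus. Let $S_t=T^{-1/2}(z_1+\dots+z_t)$, and let $Z$ be standard normal. Then, for $0<\xi\le4$,*
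$$Ee^{-\xi|S_T|}=Ee^{-\xi|Z|}+O(T^{-1}\log T).$$

*Proof.* We use the following case of a theorem of Bolthausen (1982, Theorem 2). For $n\ge2$ martingale differences bounded by 3, with conditional variances 1, the distribution function of the standardised sum is uniformly within $Cn^{-1/2}\log n$ of the normal one. Since $e^{-|x|/\sigma}$ has total variation 2, it follows that
$$Ee^{-|S_t|/\sigma}\le C(\sigma+T^{-1/2}\log T),\qquad t\ge T/2.\tag{4.1}$$
If $\sigma^2\ge\frac12$, this bound holds trivially for every $t$.

Let $f(x)=e^{-\xi|x|}$ and $f_\sigma=f*\varphi_\sigma$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. Then $f_\sigma''=\xi^2f_\sigma-2\xi\varphi_\sigma$. Together with the heat equation, this shows that, for $\sigma\le1$,
$$|f_\sigma'''(x)|+|f_\sigma^{(4)}(x)|\le C(1+\sigma^{-3}e^{-|x|/\sigma}),\qquad|f_\sigma(x)-f(x)|\le C(\sigma^2+\sigma e^{-|x|/\sigma}).$$

Put $\sigma_k=(k/T)^{1/2}$ and $u_k=Ef_{\sigma_k}(S_{T-k+1})$ for $1\le k\le T+1$. We pass from $u_k$ to $u_{k+1}$ by replacing $z_{T-k+1}$ with an independent copy of $Z$. In Taylor's formula, the terms of orders one and two cancel. For the remainder, note that a shift of $x$ by at most $|z|T^{-1/2}$ multiplies $e^{-|x|/\sigma_k}$ by at most $e^{|z|}$. Hence, by (4.1),
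$$|u_k-u_{k+1}|\le CT^{-2}\big(1+\sigma_k^{-3}Ee^{-|S_{T-k}|/\sigma_k}\big)\le CT^{-1}(k^{-1}+k^{-3/2}\log T).$$
The sum over $k$ is $O(T^{-1}\log T)$. Finally, $u_1=Ef(S_T)+O(T^{-1}\log T)$ by (4.1), and $u_{T+1}=Ef(Z)+O(T^{-1})$. ∎

LEMMA 4. *For $0<\gamma\le1$, let $B$ be the event that $|n_1(T)-n_2(T)|\ge2\gamma T$ and $\gamma/2\le J\le\gamma$. Then*
$$P_0(B)\le\gamma^{-1}\exp(-\ell+C\ell^{1/2}).$$

*Proof.* Use natural parameters $\alpha_i$, so that $p_i=\frac12(1+\tanh\alpha_i)$. The likelihood relative to $P_0$ is $\exp\sum\{\alpha_iY_i-n_i\psi(\alpha_i)\}$, where $\psi=\log\cosh$. Define $\eta$ by $\tanh\eta=\delta^*$ and put $\xi=\eta T^{1/2}$. By Lemma 1, $\frac14\le\xi\le4$.

Let $\omega$ be one of $0$, $T^{-1/2}$, $-T^{-1/2}$. Write $P_\omega$ for the law with parameters $(\omega,\omega)$, and $P_\omega^\pm$ for the laws with parameters $(\omega\pm\eta,\,\omega\mp\eta)$. Under the latter, $\delta=\delta^*\{1+O(T^{-1})\}$. Define $q$ and $\nu$ by
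$$\psi(\omega\pm\eta)-\psi(\omega)=q\pm\eta\nu.$$
Then $Tq=\frac12\xi^2+O(T^{-1})$ and $\nu=\tanh\omega+O(T^{-3/2})$. On $\mathscr F_T$,
$$\frac{dP_\omega^\pm}{dP_\omega}=\exp(-Tq\pm\xi J_\omega),\qquad J_\omega=J-\nu T^{-1/2}(n_1-n_2).$$
In particular, $J_0=J$.

Let $F_\omega$ be the event that either $J_\omega>0$ and $d_T=2$, or $J_\omega<0$ and $d_T=1$. We have the identity
$$P_\omega^+(d_T=2)+P_\omega^-(d_T=1)=R_\omega+2e^{-Tq}E_\omega\{\sinh(\xi|J_\omega|);F_\omega\},\tag{4.2}$$
where $R_\omega=e^{-Tq}E_\omega e^{-\xi|J_\omega|}$.

Under $P_\omega$, the process
$$S_t=T^{-1/2}\cosh\omega\,\{j-(n_1-n_2)\tanh\omega\}$$
satisfies the conditions of Lemma 3, and $E_\omega|J_\omega-S_T|=O(T^{-1})$. So the three values of $R_\omega$ agree to within $O(T^{-1}\log T)$. Also $R_0=2e(\delta^*)$.

By our assumption on the procedure, the left side of (4.2) is at most $2(1+\varepsilon)A(T)/\delta\le2e(\delta^*)+C\varepsilon$. Since $T^{-1}\log T\le\ell\varepsilon$, we conclude that
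$$E_\omega\{|J_\omega|;F_\omega\}\le C\ell\varepsilon.\tag{4.3}$$

Let $B^+$ be the part of $B$ where $n_1>n_2$, and take $\omega=T^{-1/2}$. Then $\nu T^{1/2}\ge\frac34$. On $B^+$ we therefore have both $J_0\ge\gamma/2$ and $J_\omega\le-\gamma/2$. By (4.3),
$$P_0(B^+,\,d_T=2)+P_\omega(B^+,\,d_T=1)\le C\ell\varepsilon/\gamma.$$
Moreover,
$$dP_0/dP_\omega=\exp\{T\psi(\omega)-\omega(Y_1+Y_2)\}\le\exp\{\tfrac12+(2\ell)^{1/2}\},$$
except on an event of $P_0$-probability at most $e^{-\ell}$, by Hoeffding's inequality. This proves the required bound for $B^+$. For the rest of $B$, take $\omega=-T^{-1/2}$. ∎

**4.2. Early commitment.** For the rest of Section 4, let $\gamma=1/\ell$. For $|h_1|,|h_2|\le\ell$, let $P_h$ be the law with $p_i=\frac12(1+h_iT^{-1/2})$. Given a stopping time $\tau\le T$, write $s_i=n_i(\tau)/T$. When $\tau<T$, put
$$Q=\frac12(h_1^2s_1+h_2^2s_2)+\frac{(h_1s_1-h_2s_2)^2}{2(1-s_1-s_2)}.$$
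The first term measures how unlikely it is, under $P_0$, that the data imitate $P_h$ until time $\tau$. The second measures how unlikely it is that $j$ then returns to zero.

LEMMA 5. *Let $0<\theta<1$. Suppose that $F\in\mathscr F_\tau$ is an event on which*
$$\tau\le\tfrac34T,\qquad n_1(T)-n_2(T)\ge2\gamma T,\qquad Q\le\theta\ell.$$
*Then $P_h(F)\le C\ell^{-1}(1-\theta)^{-2}$.*

*Proof.* Let $w_i=T^{-1/2}Y_i(\tau)-h_is_i$. Since $|h_i|\le\log T$, a Taylor expansion gives, uniformly over all paths,
$$\log\frac{dP_h}{dP_0}\Big|_{\mathscr F_\tau}=\frac12\sum h_i^2s_i+\sum h_iw_i+O(1).\tag{4.4}$$

For $1\le k\le\ell^{1/2}$, let $F'$ be the part of $F$ where $|\sum h_iw_i|\le k\ell^{1/2}$ and $|w_1-w_2|\le k$. Under $P_h$, these two quantities are values at $\tau$ of martingales whose predictable variations are at most $\sum h_i^2s_i$ and 1, respectively. On $F$ we have $\sum h_i^2s_i\le2\ell$. Stop the first martingale just before this sum would exceed $2\ell$. Chebyshev's inequality then gives
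$$P_h(F\setminus F')\le3/k^2.$$

On $F'$, the quantity $\mu=|h_1s_1-h_2s_2|$ is at most $(2\ell)^{1/2}$, and $T^{-1/2}|j(\tau)|\le\mu+k$. Under $P_0$, the walk $j$ has at least $T/4$ steps left. At least $c\gamma T^{1/2}$ end points of the correct parity give $\gamma/2\le J\le\gamma$, and each is within $4(T\log T)^{1/2}$ of $j(\tau)$. By Stirling's formula,
$$P_0(B\mid\mathscr F_\tau)\ge c\gamma\exp\Big\{-\frac{(\mu+k+1)^2}{2(1-s_1-s_2)}\Big\}\qquad\text{on }F'.$$

Combining this with (4.4), we obtain
$$P_0(B)\ge c\gamma\,P_h(F')\exp(-\theta\ell-Ck\ell^{1/2}).$$
Put $x=(1-\theta)\ell^{1/2}$. By Lemma 4, there is an absolute constant $C_1\ge1$ such that
$$P_h(F')\le\exp\{(C_1k-x)\ell^{1/2}\}.$$
If $x\ge2C_1$, take $k=x/(2C_1)$. Then $P_h(F)\le12C_1^2x^{-2}+e^{-x/2}\le Cx^{-2}$. For smaller $x$ the assertion is trivial. ∎

We shall use the lemma through a simple observation. If $U\ge0$ and $P(U\le\theta)\le C\ell^{-1}(1-\theta)^{-2}$ for all $\theta\in(0,1)$, then
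$$EU\ge\int_0^1P(U>\theta)\,d\theta\ge1-C\ell^{-1/2}.\tag{4.5}$$

*Proof of Theorem* 1(b). It is enough to show, for each $T\in\mathscr H$ with $T<2t$, that
$$M_\Delta(t)\ge T^{1/2}\{\ell^{1/2}g(t/T)-C\}.\tag{4.6}$$
Let $s=\min(\frac14,\,t/T-\frac12)$, so that $g(t/T)^2=s(\frac12-s)$. If $s<2/\ell$, then (4.6) is trivial. Otherwise, take
$$h=(0,-H),\qquad H=\{2\ell(1-2s)/s\}^{1/2}\le\ell.$$

Let $\tau$ be the first time that $n_1\ge(\frac12+\gamma)T$, with $\tau=T$ if this level is not reached by time $T$. Let $F$ be the event that the level is reached and $s_2\le\theta s-2\gamma$. On $F$, the final imbalance is at least $2\gamma T$, and
$$\tfrac12\le s_1\le\tfrac12+2\gamma,\qquad1-s_1-s_2\ge\tfrac12-s\ge\tfrac14.$$
Consequently
$$Q=\frac{H^2s_2(1-s_1)}{2(1-s_1-s_2)}\le\frac{H^2\theta s}{2(1-2s)}=\theta\ell,$$
and Lemma 5 applies.

Put $U=\{n_2(t)/T+2\gamma\}/s$. Since $\min(t,T)\ge(\frac12+s)T$, the event $U\le\theta$ implies $F$. By (4.5),
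$$E_hn_2(t)\ge T\{s(1-C\ell^{-1/2})-2\gamma\}.$$
Multiply by $\delta=\frac12HT^{-1/2}$. Since $\frac12Hs=\ell^{1/2}g(t/T)$ and $H\gamma\le1$, we obtain (4.6). ∎

*Proof of the lower bound in Theorem* 2. Take $h_1=-h_2=(2\ell)^{1/2}$, $\tau=2N$ and $U=4n_2(T)/T$. The event $U\le\theta$ means that pairing ends with $N\le\theta T/4$ and that treatment 1 is retained. It belongs to $\mathscr F_\tau$. On it, $\tau\le T/2$, the final imbalance is at least $T/2$, and
$$Q=2\ell s_2/(1-2s_2)\le\theta\ell.$$
Lemma 5 and (4.5) give $E_hn_2(T)\ge\frac14T(1-C\ell^{-1/2})$. It remains to multiply by $\delta=(2\ell/T)^{1/2}$. ∎

## 5. Randomised allocation

We now prove Theorem 3. By rescaling the perturbations, we may suppose that $n^{1/2}\lambda(n)\to1$. We may again assume that $\ell$ is large. All limits below are taken as $T\to\infty$, with the rule, $K$ and $\varepsilon$ fixed.

**5.1. Size of the perturbations.** We claim that
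$$P(X>z)\le40K/z,\qquad z>0.\tag{5.1}$$
Take $p_1=zT^{-1/2}$ and $p_2=0$. With probability tending to 1, $\bar x_1(n)\le4zT^{-1/2}$ for all $n$ in $[T/3,T]$. In the second half of the experiment, as long as $n_2\le T/40$, we have for large $T$
$$n_1\ge T/3,\qquad\lambda(n_1)\le2T^{-1/2},\qquad\lambda(n_2)\ge6T^{-1/2}.$$
Treatment 2 is then used whenever $X_2\ge X_1$ and $X_2>z$, an event of probability at least $\frac12P(X>z)$. By the law of large numbers, $n_2(T)\ge TP(X>z)/40$ with probability tending to 1. The bound $M_\Delta(T)\le KT^{1/2}$ now gives (5.1).

**5.2. Drift away from balance.** Let $x=c_0K^{-3}$, where $c_0$ is a small absolute constant, and let $\gamma=x^2$. Write $I(t)=(n_1-n_2)/T$. Consider a time $t\in[T/2,T]$ at which $|I(t)|\le6\gamma$ and
$$j(t)\ge xT^{1/2},\qquad|Y_1+Y_2|\le(T/x)^{1/2}.\tag{5.2}$$
Then
$$\frac{r_1}{n_1}-\frac{r_2}{n_2}=\frac{t\,j(t)-(n_1-n_2)(Y_1+Y_2)}{4n_1n_2}\ge\tfrac14xT^{-1/2}.$$
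Both sample sizes are at least $T/5$. So, for large $T$, $\lambda(n_1)\le3T^{-1/2}$ and $\lambda(n_2)/\lambda(n_1)\le1+20\gamma$. Treatment 1 is therefore used next if
$$X_2\le z\quad\text{and}\quad X_1>X_2-x/24,\qquad\text{where }z=1/(480x).$$

By symmetry, twice the probability of this event is at least
$$P\{\min(X_1,X_2)\le z\}+P\{\max(X_1,X_2)\le z,\ |X_1-X_2|<x/24\}.$$
By (5.1), the first term is at least $1-CK^2x^2$. Also $P(X\le80K)\ge\frac12$ and $80K\le z$. Divide $(0,80K]$ into at most $CK/x$ intervals shorter than $x/24$. The Cauchy–Schwarz inequality shows that the second term is at least $cx/K$.

Hence, given the past, the expected increment of $n_1-n_2$ is at least
$$cx/K-CK^2x^2\ge50\gamma,\tag{5.3}$$
provided that $c_0$ is small enough.

**5.3. Completion of the proof.** Let $F$ be the event that (5.2) holds throughout $[T/2,T]$ and that $j\le2xT^{1/2}$ at both ends of this interval. Under $P_0$, the conditions on $j$ have limiting probability at least $cx^4$, by the invariance and reflection principles. The condition on $Y_1+Y_2$ fails with probability at most $2e^{-1/(2x)}$. Thus $P_0(F)\ge cx^4$ for large $T$, if $c_0$ is small.

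The martingale part of $I$ tends to zero in probability, uniformly for $t\le T$. Suppose that $F$ occurs and $|I(T/2)|<4\gamma$. Apart from an event of probability $o(1)$, (5.3) forces $I$ to leave the band $[-6\gamma,6\gamma]$ through its upper edge by time $T$, and to stay above $5\gamma$ from then until time $T$. It follows that, for at least one of the times $t=T/2$ and $t=T$,
$$P_0\{|I(t)|\ge4\gamma,\ |j(t)|\le2xT^{1/2}\}\ge cx^4.$$

Let $T'$ be an even integer nearest to $t+\gamma T$. On the event just displayed, $|n_1(T')-n_2(T')|\ge2\gamma T'$. The further increment of $j$ has standard deviation asymptotic to $xT^{1/2}$. By the central limit theorem, $j(T')/T'^{1/2}$ falls in $[\gamma/2,\gamma]$ with conditional probability at least $c\gamma/x=cx$.

Lemma 4, applied at the horizon $T'$, now gives
$$cx^5\le x^{-2}\exp(-\ell+C\ell^{1/2}).$$
Thus $K^{-21}\le C\varepsilon^{21/22}$, which proves Theorem 3. ∎

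## 6. General remarks

The extra patients in Bather's comparison are not an unavoidable consequence of keeping the e.s.l. of order $T^{1/2}$. For any fixed $\varepsilon>0$, policy (S) keeps that order and comes within a factor $1+\varepsilon$ of the precision of equal allocation at every even horizon.

Even the tolerances $\varepsilon_T=1/T$ are not expensive. With a known horizon, the least maximum e.s.l. is then $\frac14(T\log T)^{1/2}+O(T^{1/2})$. If the requirement is imposed at all even horizons, the coefficient $\frac14$ becomes $1-1/\sqrt2$.

The ratio $\sqrt2$ has a simple interpretation. In the worst case for time $t$, the better treatment has received about $t/\sqrt2$ trials. It cannot receive more without preventing a balanced experiment of size $\sqrt2\,t$. The loss at time $t$ is therefore the price of being ready for that later horizon.

The results have several limitations. We have not evaluated the constant $C$, so the theorems do not rank policies at moderate tolerances, such as the value of about $0.24$ reported for Bather's empirical rule. Nor do they determine his constants for the problem without a precision requirement. The matching lower bounds are proved only for $\varepsilon\ge1/T$, and no attempt has been made to optimise the exponent in Theorem 3. Finally, the argument depends on Lemma 1, which is special to two treatments.
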